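# Can the Efron–Stein Inequality Be Reversed for Minimum Norm Interpolators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kur, Abdalla, Bizeul and Yang proved a "reverse Efron–Stein" inequality for minimum-norm interpolators in spaces of cotype 2. It controls the response of the interpolator to one label only after the other labels have been averaged out. We ask whether the actual Efron–Stein sum is also bounded by the variance. Under 2-uniform convexity it is, for arbitrary covariates and any independent centered noise. Under cotype 2 it is not, and we determine the failure exactly. For the minimum-$\ell_1$-norm interpolator of $n$ Gaussian noise labels with $d$ Gaussian features, the Efron–Stein sum is asymptotic to $c_*(n/\log(d/n))^{1/3}$, with an explicit $c_*\approx1.27$, although the variance vanishes. One label moves this interpolator by about $n^{-1/3}$ and replaces about $n^{2/3}$ of its features. As a function of the labels, a typical coefficient converges to fractional Brownian motion with Hurst index $2/3$.

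## 1. Introduction

Minimum-norm interpolators are the standard model for how an overparameterized predictor can fit noise and still generalize. Their risk is well understood in Hilbert spaces (Bartlett et al., 2020). For Gaussian covariates, there are bounds for general norms (Koehler et al., 2021) and sharp rates for $\ell_p$-norms (Wang et al., 2022; Donhauser et al., 2022).

Kur et al. (2024) connected this subject to the local theory of Banach spaces; see also Kur & Bizeul (2026) and Kur & Pathak (2026). Their reverse Efron–Stein inequality bounds the variance of the interpolator $\widehat f_n$ from below by $\sum_i\|\mathbb E_{\boldsymbol\xi}[\xi_i\widehat f_n]\|^2$, up to the cotype 2 and K-convexity constants. Here the expectation over the noise is *inside* the norm. The inequality of Efron & Stein (1981) has it *outside*, and so measures how far the interpolator actually moves when a label is resampled. This raises the question of whether that larger quantity is also controlled by the variance.

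Little is known about the effect of one sample in the absence of strong convexity. Sparse estimators are unstable in the worst case (Xu et al., 2012). Auddy et al. (2023) bound leave-one-out changes of the active set, but need a ridge term. Koriyama et al. (2024) compute correlations between estimators whose samples differ in a positive fraction of points, which does not resolve a single point. Closest to our answer is a heuristic in (arXiv:2612.41595, §7.5), which predicts that one point moves an unpenalized fit with a two-slope loss by $n^{-1/3}$. A cubic law for near-optimal solutions of random optimization problems was proposed earlier by Aldous & Percus (2003).

In this work, we show that the answer depends on the notion of curvature. Theorem 3.1 reverses the Efron–Stein inequality for every 2-uniformly convex norm, by a short argument. Our main results concern $\ell_1$, which has cotype 2. Theorem 3.2 gives the response to a perturbation of the labels, with exact constants. Theorem 3.3 evaluates the Efron–Stein sum, and Theorem 3.4 identifies the local scaling limit. These hold throughout the range $n\ll d\le e^{o(n)}$.

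## 2. Preliminaries

We first define the quantities we compare, then recall two tools and state our assumption.

**Notation:** $|\cdot|=\|\cdot\|_2$ is the Euclidean norm. In every dimension, $\langle v,v'\rangle_n=\langle v,v'\rangle/n$ and $|v|_n=|v|/\sqrt n$. We write $a^\pm=\max(\pm a,0)$, and $\gamma$ is a standard Gaussian variable with density $\varphi$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. A variable is $o(1)$ w.o.p. if, for each fixed $\eta>0$, its absolute value is at most $\eta$ w.o.p. By diagonalization, $\eta$ may then be replaced by a deterministic null sequence.

### 2.1. Setting

Let $(\mathcal B(\mathcal X),\|\cdot\|)$ be a Banach space of functions, and let $Y_i=f^*(X_i)+\xi_i$ for $i\le n$. Given $\mathbf X$, the $\xi_i$ are independent and centered. We assume that evaluation at $\mathbf X$ is a bounded map onto $\mathbb R^n$. Let $\widehat f_n(y)$ be the minimum-norm interpolator of $y$, put $\|y\|_{\mathcal F_n}=\|\widehat f_n(y)\|$, and assume $\mathbb E\|\boldsymbol\xi\|_{\mathcal F_n}^2<\infty$.

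Let $\mathbf Y^{(i)}$ be $\mathbf Y$ with $\xi_i$ replaced by a conditionally independent copy $\xi_i'$. The *variance* and the *Efron–Stein sum* are
$$\mathcal V_{\|\cdot\|}=\mathbb E\big\|\widehat f_n-\mathbb E[\widehat f_n|\mathbf X]\big\|^2,\qquad \mathcal I_{\|\cdot\|}=\frac12\sum_{i=1}^n\mathbb E\big\|\widehat f_n(\mathbf Y)-\widehat f_n(\mathbf Y^{(i)})\big\|^2 .$$
The subscript indicates the norm in which the error is measured. For a Hilbert norm, the Efron–Stein inequality states that $\mathcal V\le\mathcal I$.

A norm is $UC(2)$ with constant $t>0$ if $\|f\|^2+t\|g\|^2\le\frac12(\|f+g\|^2+\|f-g\|^2)$ for all $f,g$.

### 2.2. Background from high-dimensional probability

**Fact 1** (Gordon, 1988; Thrampoulidis et al., 2015, Thm. 3). *Let $\Gamma\in\mathbb R^{k\times N}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^k$ be independent and standard Gaussian. For every compact $T\subset\mathbb R^N$,*
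$$\Pr(T\cap\ker\Gamma\ne\emptyset)\le2\Pr\big(\exists p\in T:\ \langle g,p\rangle\ge|g'||p|\big).$$

By increasing unions, this extends to $\sigma$-compact $T$. The second fact follows from Rosenthal's and Markov's inequalities (cf. Boucheron et al., 2013).

**Fact 2.** *Let $U_j\ge0$ be independent, with $\sum_j\mathbb EU_j^p\le C_pN$ for every integer $p\ge1$, where $N\ge n^c$ for some $c>0$. Then $\sum_j(U_j-\mathbb EU_j)=o(N)$ w.o.p.*

### 2.3. Assumptions

The results for $\ell_1$ concern the pure-noise linear model.

**Assumption 1.** *The matrix $\mathbf X\in\mathbb R^{n\times d}$ and the labels $\mathbf Y=\boldsymbol\xi\in\mathbb R^n$ are independent and standard Gaussian. Moreover, $n\to\infty$, $d/n\to\infty$ and $\log d=o(n)$.*

We write $\widehat w(y)=\operatorname{argmin}\{\|w\|_1:\mathbf Xw=y\}$ for basis pursuit, and $S(y)$ for its support. The prediction norm is $\|\cdot\|_2$. Set
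$$L=\log(d/n),\qquad h_n=\Big(\frac{9\pi}{4L}\Big)^{1/6}n^{-1/3}.$$

## 3. Main Results

### 3.1. Reversal under 2-uniform convexity

**Theorem 3.1.** *If $\|\cdot\|$ is $UC(2)$ with constant $t$, then*
$$\mathcal I_{\|\cdot\|}\le\frac4t\Big(\mathcal V_{\|\cdot\|}+\|f^*\|\,\mathcal V_{\|\cdot\|}^{1/2}\Big).$$

In particular, $\mathcal I\le8\mathcal V/t$ under the inductive bias condition $\|f^*\|^2\le\mathcal V$. Neither K-convexity nor Gaussianity of the noise is used.

### 3.2. The cube-root law for basis pursuit

**Theorem 3.2.** *Under Assumption 1, let $z=z_n\in\mathbb R^n$ be deterministic, with $\liminf|z|>0$ and $|z|^2=o(n/L)$. Put $\Delta=\widehat w(\boldsymbol\xi+z)-\widehat w(\boldsymbol\xi)$. Then, in probability,*
$$\|\Delta\|_2\sim h_n|z|^{2/3},\qquad \|\Delta\|_1\sim\sqrt{2n/\pi}\;h_n|z|^{2/3},$$
$$\#\big(S(\boldsymbol\xi+z)\setminus S(\boldsymbol\xi)\big)\sim\Big(\frac{3n^2L|z|^2}{2\pi}\Big)^{1/3}.$$

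Thus the response is not linear even for a single label: doubling the perturbation multiplies the displacement by $2^{2/3}$.

**Theorem 3.3.** *Let $c_*=(9/2)^{1/3}\pi^{-1/6}\,\Gamma(7/6)$. Under Assumption 1, basis pursuit satisfies*
$$\mathcal I_{\|\cdot\|_2}\sim c_*\Big(\frac nL\Big)^{1/3},\qquad\mathcal V_{\|\cdot\|_2}\to0,\qquad\frac{\mathcal I_{\|\cdot\|_1}}{\mathcal V_{\|\cdot\|_1}}\sim\frac{4c_*}{\pi}\,n^{1/3}L^{2/3}.$$

For comparison, the squared prediction error is asymptotic to $1/L$ (Wang et al., 2022, in a narrower range of $d$).

*Remark 3.1.* The theorem holds along every admissible sequence. Hence, for each $\eta>0$, there is a $C$ such that both asymptotic formulas are accurate within a factor $1\pm\eta$ whenever $Cn\le d\le e^{n/C}$. This includes large fixed ratios $d/n$.

### 3.3. The local scaling limit

Fix $k$, and regard $z\in\mathbb R^k$ as a perturbation of the first $k$ labels. Let $J$ be uniform on $S(\boldsymbol\xi)$, and define
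$$Z_n(z)=\frac{\sqrt n}{h_n}\operatorname{sign}\big(\widehat w_J(\boldsymbol\xi)\big)\big(\widehat w_J(\boldsymbol\xi+z)-\widehat w_J(\boldsymbol\xi)\big).$$

**Theorem 3.4.** *Under Assumption 1, the finite-dimensional distributions of $Z_n$ given $(\mathbf X,\boldsymbol\xi)$ converge weakly, in probability, to those of the centered Gaussian field $Z$ with*
$$Z(0)=0,\qquad\mathbb E\big(Z(z)-Z(z')\big)^2=|z-z'|^{4/3}.$$

This field is Lévy's fractional Brownian motion with Hurst index $2/3$.

## 4. Discussion

### 4.1. On cotype versus uniform convexity

Take $d=n^2$. The cotype 2 constant of $\ell_1^d$ is absolute, and its K-convexity constant is $O(\log n)$. By Theorem 3.3, no polynomial in these constants bounds $\mathcal I/\mathcal V$. The averaging in the inequality of Kur et al. (2024) is therefore necessary.

For $p=1+1/\log d$, the $\ell_p$-norm is within a factor $e$ of the $\ell_1$-norm, and it is $UC(2)$ with $t=p-1$ (Ball et al., 1994). Its interpolator has $\mathcal I/\mathcal V\le4\log d$. Unlike cotype and K-convexity, the ratio can thus change by a power of $n$ under a bounded renorming.

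### 4.2. On the exponent

The intuition resembles the heuristic cited in the introduction. If the coefficients move by a fraction $r$ of their typical size, a fraction of order $r$ of them reaches zero. Each replacement costs its weight times its dual slack, which is of order $r^2$. The total cost is therefore cubic.

The proof conditions on the optimality conditions at $\boldsymbol\xi$ and applies Gordon's inequality to the remaining randomness; see Celentano & Montanari (2021) for an earlier conditional use of that inequality. In suitable units, with $b$ the size of the perturbation and $m$ an explicit constant, this gives to first order
$$b^2+mr^3\le2\sqrt{b^2\cdot mr^3}.$$
This is the arithmetic–geometric mean inequality in reverse, so it forces $mr^3=b^2$. A one-sided comparison thus yields both bounds and the constant.

## 5. Conclusions

The Efron–Stein inequality can be reversed for minimum-norm interpolators under 2-uniform convexity. For basis pursuit the reversal fails by a polynomial factor, because the interpolator is locally fractional Brownian in the labels. Our $\ell_1$ results are proved only for $w^*=0$ and isotropic Gaussian covariates. We leave open the extension to sparse signals, and whether some norm has $\mathcal I_{\|\cdot\|_2}\gg n^{1/3}$ with bounded risk under Gaussian covariates.

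## References

Aldous, D. and Percus, A. G. Scaling and universality in continuous length combinatorial optimization. *PNAS*, 2003.

arXiv:2612.41595. The variance of cross-validation in the proportional regime: Exact laws and critical learners.

Auddy, A., Zou, H., Rahnama Rad, K., and Maleki, A. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629, 2023.

Ball, K., Carlen, E. A., and Lieb, E. H. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 2020.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Campi, M. C. and Garatti, S. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.

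Celentano, M. and Montanari, A. CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172, 2021.

Donhauser, K., Ruggeri, N., Stojanovic, S., and Yang, F. Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*, 2022.

Efron, B. and Stein, C. The jackknife estimate of variance. *Ann. Statist.*, 1981.

Fleury, B. Poincaré inequality in mean value for Gaussian polytopes. *Probab. Theory Related Fields*, 2012.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.

Koehler, F., Zhou, L., Sutherland, D. J., and Srebro, N. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.

Koriyama, T., Patil, P., Du, J.-H., Tan, K., and Bellec, P. C. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252, 2024.

Kur, G., Abdalla, P., Bizeul, P., and Yang, F. Minimum norm interpolation meets the local theory of Banach spaces. *ICML*, 2024.

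Kur, G. and Bizeul, P. Minimum norm interpolation via the local theory of Banach spaces: The role of 2-uniform convexity. arXiv:2603.28956, 2026.

Kur, G. and Pathak, R. Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity. arXiv:2607.07694, 2026.

Schneider, R. and Weil, W. *Stochastic and Integral Geometry*. Springer, 2008.

Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

Wang, G., Donhauser, K., and Yang, F. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

Xu, H., Caramanis, C., and Mannor, S. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE TPAMI*, 2012.

## A. Proof of Theorem 3.1

We combine a midpoint argument familiar from algorithmic stability (Bousquet & Elisseeff, 2002) with a self-bounding argument (cf. Boucheron et al., 2013).

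Let $\Phi(y)=\|y\|_{\mathcal F_n}^2$, which is convex. The midpoint of two interpolators interpolates the midpoint of their labels. Hence
$$\frac t4\big\|\widehat f_n(\mathbf Y)-\widehat f_n(\mathbf Y^{(i)})\big\|^2\le\frac{\Phi(\mathbf Y)+\Phi(\mathbf Y^{(i)})}2-\Phi\Big(\frac{\mathbf Y+\mathbf Y^{(i)}}2\Big).$$
By Jensen's inequality in $(\xi_i,\xi_i')$, the right side has expectation at most $\mathbb E[\Phi(\mathbf Y)-\Phi(\mathbf Y-\xi_ie_i)]$.

A subgradient $p$ of $\Phi$ at $\mathbf Y$ has dual norm $2\|\mathbf Y\|_{\mathcal F_n}$, so
$$\sum_i\big[\Phi(\mathbf Y)-\Phi(\mathbf Y-\xi_ie_i)\big]\le\langle p,\boldsymbol\xi\rangle\le2\big(\|f^*\|+\|\boldsymbol\xi\|_{\mathcal F_n}\big)\|\boldsymbol\xi\|_{\mathcal F_n}.$$
Finally, $\widehat f_n-\mathbb E[\widehat f_n|\mathbf X]$ interpolates $\boldsymbol\xi$, so $\mathbb E\|\boldsymbol\xi\|_{\mathcal F_n}^2\le\mathcal V_{\|\cdot\|}$. ∎

## B. Proofs of Theorems 3.2–3.4

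Put $\Lambda=\sqrt{2L}$ and $m=\frac13\mathbb E(\gamma^+)^3=\frac13\sqrt{2/\pi}$, so that $h_n^3=1/(m\Lambda n)$.

Let $a_1,\dots,a_d$ be the columns of $\mathbf X$. For fixed $y\ne0$, general position gives the following almost surely. The solution $\widehat w(y)$ is unique and has $n$ nonzero entries. The dual problem $\max\{\langle\lambda,y\rangle:\|\mathbf X^\top\lambda\|_\infty\le1\}$ has a unique solution $\lambda(y)$, whose constraints are strict outside $S(y)$.

Write $w,S,\lambda$ for these objects at $y=\boldsymbol\xi$, and $\lambda=u/\tau$ with $|u|=1$ and $\tau>0$. Change the signs of the columns, and of the corresponding coordinates, so that $\langle a_j,u\rangle>0$ for all $j$. Then $w\ge0$. We record the coefficients and the dual slacks in one vector:
$$x_j=\tau\sqrt n\,w_j\quad(j\in S),\qquad x_j=\tau\big(\langle a_j,u\rangle-\tau\big)\in(-\tau^2,0)\quad(j\notin S).$$
Let $\bar x=\frac1n\sum_{j\in S}x_j$. Let $B\in\mathbb R^{(n-1)\times d}$ consist of the projections of the columns onto $u^\perp$, in an orthonormal basis depending only on $u$.

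### Step I: The law of the optimal facet

The facet computation below follows the method of Fleury (2012), also used by Kur & Pathak (2026). Part (i) is an instance of a result of Campi & Garatti (2008). Let $Q(a)=\Pr(|\gamma|>a)$.

**Lemma B.1.**

*(i) $Q(\tau)$ has the law $\mathrm{Beta}(n,d-n+1)$.*

*(ii) Given $(S,u,\tau)$, the vector $x_S$ and the variables $x_j$, $j\notin S$, are independent. The density of $x_S$ on $\mathbb R_+^n$ is proportional to*
$$\rho(x_S)=e^{-n\bar x^2/2}\Big(1+\frac{\bar x^2}{\tau^2}\Big)\Big(1+\frac{|x_S|^2}{n\tau^2}\Big)^{-(n+1)/2}.$$
*For $j\notin S$, the density of $|x_j|$ at $a\in(0,\tau^2)$ is $\frac{2\varphi(\tau)}{\tau(1-Q(\tau))}e^{a-a^2/(2\tau^2)}$.*

*(iii) Let $\Sigma=(I_d+ww^\top)^{-1}$, and let $G\in\mathbb R^{(n-1)\times d}$ be standard Gaussian. Given $(u,\tau,x)$, the law of $B$ has a density with respect to the law of $G\Sigma^{1/2}$, and this density has $L_2$-norm at most $n$.*

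*Proof.* Add $k$ independent columns. The solution is unchanged exactly when all of them satisfy $|\langle a,u\rangle|\le\tau$. Exchangeability gives $\mathbb E(1-Q(\tau))^k=\binom dn/\binom{d+k}n$. These are the moments of $\mathrm{Beta}(d-n+1,n)$, which proves (i).

Fix $S$ and the signs. Optimality means that $w_S=\mathbf X_S^{-1}\boldsymbol\xi>0$ and $0<\langle a_j,u\rangle<\tau$ for $j\notin S$, where $\{\langle\cdot,u\rangle=\tau\}$ is the hyperplane through the columns in $S$.

Let $\nu$ be the absolute determinant of $B_S$ with a row of ones appended. The substitution $\boldsymbol\xi=\mathbf X_Sw_S$ has Jacobian $\tau\nu$. The affine Blaschke–Petkantschin formula (Schneider & Weil, 2008, Thm. 7.2.7) gives $d\mathbf X_S=c_n\,\nu\,du\,d\tau\,dB_S$. On the optimality region, the joint density is therefore proportional to
$$\tau\nu^2\exp\Big(-\tfrac12\big[n\tau^2+\tau^2\|w\|_1^2+|Bw|^2+\|B\|_{\rm HS}^2\big]\Big)\prod_{j\notin S}\varphi(\langle a_j,u\rangle).$$
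Up to a constant, the factors involving $B$ equal $\nu^2(1+|w|^2)^{-(n-1)/2}$ times the density of $G\Sigma^{1/2}$. When $B=G\Sigma^{1/2}$, we have in law
$$\nu^2=\det\Sigma\cdot|\Sigma^{-1/2}\mathbf 1_S|^2\prod_{k=1}^{n-1}\chi_k^2=\frac{n+\|w\|_1^2}{1+|w|^2}\prod_{k=1}^{n-1}\chi_k^2,$$
with independent chi-squared factors. Integrating out $B$ proves (ii). Part (iii) follows from $\mathbb E\nu^4/(\mathbb E\nu^2)^2=\prod_{k<n}(1+2/k)=n(n+1)/2$. ∎

### Step II: Small coefficients and small slacks

Let $N_\pm(a)=\#\{j:0<\pm x_j\le a\}$.

**Lemma B.2.** *Let $\delta_n\to0$. Then w.o.p. $\tau\sim\Lambda$, $\bar x\to1$, $|w|\to0$, and*
$$N_\pm(a)\sim na\ \text{ uniformly for }n^{-1/2}\le a\le\delta_n,\qquad N_\pm(a)\le6ne^a\ \text{ for all }a>0.$$
*Moreover, $\mathbb E\tau^{-4}=O(1)$ and $\mathbb E\|w\|_1^4=O(n^2)$.*

*Proof.* By (i), $Q(\tau)$ is distributed as the $n$-th smallest of $d$ uniform variables, so $Q(\tau)\sim n/d$ w.o.p. Mills' ratio gives $\tau\sim\Lambda$ and $2d\varphi(\tau)/\tau\sim n$. Since $1-Q(\tau)\le\tau$, part (i) also bounds $\mathbb E\tau^{-4}$. The other moment bound follows from $\|w\|_1\le|\boldsymbol\xi|/\tau$, because $\tau$ is independent of $\boldsymbol\xi$ by rotational invariance and homogeneity. From now on, condition on $(S,u,\tau)$ with $\tau$ as above.

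By (ii), $N_-(a)$ is binomial. Its mean is at most $(1+o(1))ne^a$, and is asymptotic to $na$ for $a\le\delta_n$. Apply Chernoff's bound at the integers up to $\lceil\tau^2\rceil$, and on a geometric grid in $[n^{-1/2},\delta_n]$ of ratio arbitrarily close to one. Monotonicity then gives both claims for $N_-$.

Next, compare $x_S$ with $n$ independent standard exponential variables. The relative density is proportional to $\tilde\rho=\rho\,e^{n\bar x-n/2}$. As $\bar x^2\le|x_S|^2/n$, we have $\tilde\rho\le(1+|w|^2)^{-(n-1)/2}$. Under the exponential law, Jensen's inequality gives
$$\log\mathbb E\tilde\rho\ge-\tfrac12-(n+1)/\tau^2=-o(n).$$
The relative density is thus at most $e^{o(n)}(1+|w|^2)^{-(n-1)/2}$. Hence $|w|=o(1)$ w.o.p., and events that are exponentially unlikely for the exponential variables remain so. In particular, $\bar x\to1$ w.o.p. Likewise, for fixed small $\eta$, the set $I=\{j\in S:x_j\le\eta\}$ has size $(1\pm\eta)\eta n$ w.o.p.

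Condition on such a set $I$, and on $x_{S\setminus I}$ with sum at most $2n$. On the cube $(0,\eta]^I$ we have $|\partial_j\log\rho|\le\bar x+o(1)\le4$. Given all other coordinates, the event $x_j\le a$ therefore has probability between $e^{-4\eta}a/\eta$ and $e^{4\eta}a/\eta$. So $N_+(a)$ lies stochastically between the two corresponding binomials with $\#I$ trials. Use Chernoff's bound on a geometric grid and let $\eta\to0$. The global bound for $N_+$ is trivial. ∎

In Lemma B.3 and the proof of Proposition B.4, we fix $(u,\tau,x)$ in the event of Lemma B.2, with $\delta_n=\sqrt{2\epsilon_n}$. All estimates are uniform over this event.

**Lemma B.3.** *Let $g\in\mathbb R^d$ be standard Gaussian and $\epsilon_n\to0$. Fix $c\in\mathbb R$, $k\in\{0,2\}$, $I\in\{S,S^c\}$ and a sign. Then w.o.p., uniformly for $n^{-9/20}\le R\le2\epsilon_n$,*
$$\sum_{j\in I}\big((\pm g_j+c-|x_j|/R)^+\big)^k\sim nR\,\frac{\mathbb E((\gamma+c)^+)^{k+1}}{k+1},\tag{1}$$
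*where $(a^+)^0=\mathbb 1_{a>0}$. Also, w.o.p.,*
$$\sum_{j\le d}|g_j|^3\,\mathbb 1_{|g_j|>\tau^2/2}=o(n).\tag{2}$$

*Proof.* Let $\psi(a)=\mathbb E((\gamma+c-a)^+)^k$. The sum in (1) has mean $\int_0^\infty N(Ra)|\psi'(a)|\,da$, where $N$ is $N_+$ or $N_-$.

The range $Ra<n^{-1/2}$ contributes $O(\sqrt n)=o(nR)$. The range $a>R^{-1/2}$ contributes $o(nR)$, by the global bound on $N$ and the Gaussian decay of $\psi'$. In between, $N(Ra)\sim nRa$. So the mean is asymptotic to $nR\int_0^\infty\psi$, which is the right side of (1).

The same computation with $kp$ in place of $k$ bounds the sum of $p$-th moments by $C_pnR$. Fact 2 gives (1) for each $R$. Uniformity follows from a geometric grid, since the sum increases with $R$.

In (2), the $p$-th moments sum to at most $C_pde^{-\tau^4/16}=o(n)$, because $d\le ne^{\tau^2}$. Fact 2 applies again. ∎

### Step III: The conditional Gordon inequality

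For $v\in\mathbb R^d$, define
$$\mathcal D(v)=\frac1n\sum_j\Big[x_j^-(x_j^++v_j)^++\tau^2(x_j^++v_j)^-\Big],\qquad\mathcal D_0(v)=\frac1n\sum_{j\notin S}|x_j||v_j|.$$
The function $\mathcal D$ is convex with $\mathcal D(0)=0$, and $\mathcal D_0\le\mathcal D$ is a seminorm. Since $\langle a_j,\lambda\rangle=1-x_j^-/\tau^2>0$, every $w'\in\mathbb R^d$ satisfies
$$\mathcal D\big(\tau\sqrt n(w'-w)\big)\le\frac{\tau^3}{\sqrt n}\big(\|w'\|_1-\langle\lambda,\mathbf Xw'\rangle\big).\tag{3}$$
Let $d_W$ be the quadratic Wasserstein distance, and $\operatorname{emp}(v_S)$ the empirical law of the entries of $v_S$.

**Proposition B.4.** *Let $\zeta\in\mathbb R^n$ be standard Gaussian and independent of the data. Fix $\eta>0$ and $\epsilon_n\to0$. Then w.o.p. every pair $(v,b)\in\mathbb R^d\times\mathbb R$ with*
$$\mathbf Xv=\sqrt n\,b\,\zeta,\qquad0<r:=(|v|_n^2+b^2)^{1/2}\le\epsilon_n$$
*has the following properties.*

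*(a) For all $\mu\in[\frac12,2]$,*
$$b^2+mr^3\le2\mu\mathcal D(v)+mr^3/\mu+\eta(r^3+n^{-6/5}).$$

*(b) If $r\ge n^{-2/5}$ and $\mathcal D_0(v)\le\epsilon_nr^2$, then $|v_{S^c}|_n+d_W(\operatorname{emp}(v_S),N(0,r^2))\le\eta r$.*

*(c) If $r\ge n^{-2/5}$, $2\mathcal D(v)\le b^2+\epsilon_nr^3$, and $x^++v$ has exactly $n$ nonzero entries, then $(1\pm\eta)nr/\sqrt{2\pi}$ of them lie outside $S$.*

*Proof.* Given $(u,\tau,x)$, the pairs with $0<r\le\epsilon_n$ that violate (a), (b) or (c) form a deterministic $\sigma$-compact set. Projecting the constraint onto $u^\perp$ gives $Bv=\sqrt n\,b\,\zeta^\perp$. By Lemma B.1(iii) and Cauchy–Schwarz, it suffices to exclude this w.o.p. when $B=G\Sigma^{1/2}$. In that case, $(\Sigma^{1/2}v,\sqrt n\,b)$ lies in the kernel of the standard Gaussian matrix $[G,-\zeta^\perp]$.

Put $\omega=w/|w|$, $\alpha=\langle v,\omega\rangle/\sqrt n$ and $\kappa=|w|^2/(1+|w|^2)=o(1)$. This kernel vector has length $\sqrt nR$, where
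$$R^2=|v|_n^2-\kappa\alpha^2+b^2=(1-o(1))r^2.$$
By Fact 1, it suffices to show that w.o.p. (a)–(c) hold for all pairs satisfying
$$\langle g,\Sigma^{1/2}v\rangle+\sqrt n\,b\,g_0\ge|g'|\sqrt nR,$$
where $(g,g_0,g')\in\mathbb R^d\times\mathbb R\times\mathbb R^{n-1}$ is standard Gaussian. W.o.p., each of $|g_0|$, $|\langle g,\omega\rangle|$, $\sqrt n-|g'|$ and $|g_S|-\sqrt n$ is at most $\log n$. As $\Sigma^{1/2}v=v-c\sqrt n\,\alpha\omega$ with $c\in[0,1]$, the last display implies
$$\langle g,v\rangle_n\ge R\big(1-Cn^{-1/2}\log n\big).\tag{4}$$
Below, $\mathrm{err}$ denotes terms that are uniformly $o(R^3+n^{-6/5})$. One such term is $R^2n^{-1/2}\log n$.

*Proof of (a).* Consider the separable function
$$\Psi(v')=2R\langle g,v'\rangle_n-|v'|_n^2-2\mu\mathcal D(v').$$
With $c_j=x_j^++Rg_j$, its maximizer $v^*$ is given by
$$q_j:=x_j^++v_j^*=(c_j-\mu x_j^-)^+-(c_j+\mu\tau^2)^-,$$
and $\Psi(v^*)=\frac1n\sum_j(R^2g_j^2-c_j^2+q_j^2)$. For large $n$, we have $((c_j+\mu\tau^2)^-)^2\le R^3|g_j|^3\mathbb 1_{|g_j|>\tau^2/2}$. Using (2) and then (1),
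$$\begin{aligned}\Psi(v^*)&=R^2|g_S|_n^2-\frac1n\sum_{j\in S}\big((x_j+Rg_j)^-\big)^2+\frac1n\sum_{j\notin S}\big((Rg_j-\mu|x_j|)^+\big)^2+\mathrm{err}\\&\le R^2-mR^3+mR^3/\mu+\mathrm{err}.\end{aligned}$$
For $R\le2n^{-9/20}$, both sums are absorbed in $\mathrm{err}$ by monotonicity.

On the other hand, (4) gives $\Psi(v)\ge R^2+b^2-\kappa\alpha^2-\mathrm{err}$. Strong concavity gives $\Psi(v)\le\Psi(v^*)-|v-v^*|_n^2$.

It remains to absorb $\kappa\alpha^2$. For $j\in S$ we have $0\le v_j^*-Rg_j\le(x_j+Rg_j)^-$, so $0\le x_j(v_j^*-Rg_j)\le R^2g_j^2$. Since $\omega=x^+/|x^+|$ and $|x^+|\ge\sqrt n\,\bar x$,
$$|\langle v^*,\omega\rangle|/\sqrt n\le Rn^{-1/2}\log n+2R^2.$$
Hence $\alpha^2\le2|v-v^*|_n^2+\mathrm{err}$. Combining these estimates with $\kappa\le1/4$, we obtain
$$b^2+mR^3+\tfrac12|v-v^*|_n^2\le2\mu\mathcal D(v)+mR^3/\mu+\mathrm{err}.\tag{5}$$
This implies (a).

*Proof of (b).* By Cauchy–Schwarz and (1) with both signs,
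$$R\langle g_{S^c},v_{S^c}\rangle_n\le\frac1n\sum_{j\notin S}(R|g_j|-|x_j|)^+|v_j|+\mathcal D_0(v)=o(r^2).$$
So (4) gives $\langle g_S,v_S\rangle_n\ge(1-o(1))r$. Extending $g_S$ by zero and expanding the square, we get $|v-rg_S|_n=o(r)$. Finally, $d_W(\operatorname{emp}(g_S),N(0,1))=o(1)$ w.o.p., since it is an $n^{-1/2}$-Lipschitz function of $g_S$ with vanishing mean.

*Proof of (c).* With $\mu=1$, (5) gives $|v-v^*|_n^2=o(R^3)$. Fix $\delta>0$. Then $|v_j-v_j^*|<\delta R$ outside a set of $o(nR)$ indices. Moreover, $q_j=x_j+Rg_j$ whenever the latter is positive. So, outside that set, $x_j+Rg_j\ge\delta R$ implies $x_j^++v_j\ne0$.

By (1) with $k=0$, the vector $x^++v$ therefore has at least $nR(\mathbb E(\gamma-\delta)^+-o(1))$ nonzero entries outside $S$. It has at most $nR(\mathbb E(\gamma+\delta)^++o(1))$ zero entries in $S$. These two numbers are equal, because $\#S=n$. Let $\delta\to0$ and use $\mathbb E\gamma^+=1/\sqrt{2\pi}$. ∎

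The proposition also holds with $\zeta=\chi e$, where $e$ is any deterministic unit vector and $\chi^2$ is an independent $\chi_n^2$ variable. To see this, apply an independent Haar rotation to $\mathbf X$, $\boldsymbol\xi$ and $\chi e$. This makes them independent and standard Gaussian, and leaves $w$, $\tau$ and $x$ unchanged.

### Step IV: The cost of changing a label

By rotational invariance, we may take $z=se_1$ with $s=|z|$ in Theorem 3.2. For Theorem 3.3, take $s=\xi_1'-\xi_1$. In both cases put $\sigma_n^2=\mathbb Es^2$ and
$$H=2\Lambda\sqrt n\,\big(\|\widehat w(\boldsymbol\xi+se_1)\|_1-\langle\lambda,\boldsymbol\xi+se_1\rangle\big)\ge0.$$

**Lemma B.5.** *$H\sim s^2$ in probability, and $\mathbb EH^2=O(\sigma_n^4)$.*

*Proof.* For fixed $y\ne0$, let $\varepsilon(y)=\Lambda\lambda(y)-y/|y|$. The quantity $\theta_n^2=\mathbb E|\varepsilon(y)|^2$ does not depend on $y$. We have $\langle u,\boldsymbol\xi\rangle=\tau\|w\|_1=\sqrt n\,\bar x$, so Lemma B.2 gives $|\varepsilon(\boldsymbol\xi)|=o(1)$ w.o.p. and $\mathbb E|\varepsilon(\boldsymbol\xi)|^4=O(n^2)$. Thus $\theta_n\to0$. The law of $\varepsilon(y)$ is invariant under the orthogonal maps fixing $y$, so
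$$\mathbb E\langle\varepsilon(y),e_1\rangle^2\le\theta_n^2\Big(\frac{y_1^2}{|y|^2}+\frac1{n-1}\Big).\tag{6}$$

Since $\lambda(y)$ is a subgradient of $y\mapsto\|\widehat w(y)\|_1$,
$$H=2\sqrt n\Big(|\boldsymbol\xi+se_1|-|\boldsymbol\xi|-\frac{s\xi_1}{|\boldsymbol\xi|}\Big)+2\sqrt n\int_0^s\langle\varepsilon(\boldsymbol\xi+ae_1)-\varepsilon(\boldsymbol\xi),e_1\rangle\,da.$$
Let $\ell=|(\xi_2,\dots,\xi_n)|$, which is independent of $(\xi_1,s)$. By Taylor's formula, the first term equals $s^2\sqrt n\,\ell^2(\ell^2+a^2)^{-3/2}$ for some $|a|\le|\xi_1|+|s|$. It is asymptotic to $s^2$ in probability, and is bounded by $s^2\sqrt n/\ell$.

For the second term, condition on $(\boldsymbol\xi,s)$ and use (6) with Minkowski's inequality. Its $L_2$-norm is at most $C\theta_n\|s(1+|\xi_1|+|s|)\|_{L_2}=o(\sigma_n^2)$. ∎

### Step V: Concluding the theorems

**Proof of Theorem 3.2.** We treat both choices of $s$ together. Let
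$$\Delta=\widehat w(\boldsymbol\xi+se_1)-w,\qquad v=\tau\sqrt n\,\Delta,\qquad b=\tau s/\chi.$$
Then $\mathbf Xv=\sqrt n\,b\,\chi e_1$. Put $\beta_n=(\Lambda^2\sigma_n^2/n)^{1/3}$, so that $n^{-1/3}\ll\beta_n\ll1$. By (3), w.o.p.
$$2\mathcal D(v)\le(1+o(1))\Lambda^2H/n,\qquad b^2\sim\Lambda^2s^2/n.\tag{7}$$

Apply Proposition B.4(a) with $\mu=2$, $\eta=m/4$ and $\epsilon_n=\sqrt{\beta_n}$. If $r\le\epsilon_n$, it gives $r^3\le C\mathcal D(v)+n^{-6/5}$. Otherwise, apply it to $(\epsilon_n/r)(v,b)$; convexity of $\mathcal D$ then gives $r\le C\mathcal D(v)/\beta_n$. With $\tilde H=H/\sigma_n^2$, we conclude that w.o.p.
$$r\le C\beta_n\big(1+\tilde H^{1/3}+\beta_n\tilde H\big).\tag{8}$$
In particular, $r=O_P(\beta_n)$.

By (7) and Lemma B.5, $2\mathcal D(v)\le b^2+o_P(\beta_n^3)$. For each fixed $\mu\in[\frac12,2]$, part (a) with arbitrarily small $\eta$ now gives
$$(\mu-1)\big(mr^3/\mu-b^2\big)\le o_P(\beta_n^3).$$
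Letting $\mu\to1$ from both sides shows that $mr^3=b^2+o_P(\beta_n^3)$. Since $\beta_n^3=O_P(b^2)$, we have $mr^3\sim b^2$, and hence $b=o_P(r)$. Therefore, in probability,
$$\|\Delta\|_2=|v|_n/\tau\sim r/\Lambda\sim h_n|s|^{2/3}.$$

If $\epsilon_n\to0$ slowly enough, the hypotheses of (b) and (c) now hold with probability tending to one. Part (b) gives $\|v_S\|_1\sim\sqrt{2/\pi}\,nr$. It also gives $\|v_{S^c}\|_1\le n|v_{S^c}|_n=o_P(nr)$, as $v_{S^c}$ has at most $n$ nonzero entries. This proves the formula for $\|\Delta\|_1$. By (c), the number of new features is asymptotic to
$$nr/\sqrt{2\pi}\sim\big(3n^2Ls^2/(2\pi)\big)^{1/3}.\qquad∎$$

**Proof of Theorem 3.3.** Take $s=\xi_1'-\xi_1$. By (8) and $\mathbb E\tilde H^2=O(1)$, the variables $\|\Delta\|_2^2/h_n^2$ are uniformly integrable on an event of overwhelming probability. Its complement is negligible, because $\mathbb E\|\Delta\|_1^4=O(n^2)$. The same holds for $\|\Delta\|_1^2/(nh_n^2)\le2\|\Delta\|_2^2/h_n^2$. By exchangeability of the samples,
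$$\mathcal I_{\|\cdot\|_2}\sim\frac n2h_n^2\,\mathbb E|s|^{4/3},\qquad\mathcal I_{\|\cdot\|_1}\sim\frac{2n}\pi\,\mathcal I_{\|\cdot\|_2}.$$
Since $\mathbb E|s|^{4/3}=2^{4/3}\Gamma(7/6)/\sqrt\pi$, the first expression equals $c_*(n/L)^{1/3}$.

Finally, $\widehat w$ is odd, so $\mathbb E[\widehat w|\mathbf X]=0$. Lemma B.2 and $\|w\|_1=\sqrt n\,\bar x/\tau$ give $\mathcal V_{\|\cdot\|_2}\to0$ and $\mathcal V_{\|\cdot\|_1}\sim n/(2L)$. ∎

**Proof of Theorem 3.4.** Write $\Delta(z)=\widehat w(\boldsymbol\xi+z)-w$. For fixed $z'$, the law of $\boldsymbol\xi+z'$ is contiguous to that of $\boldsymbol\xi$. Theorem 3.2 therefore gives $|\Delta(z)-\Delta(z')|/h_n\to|z-z'|^{2/3}$ in probability.

Fix a finite linear combination $\Delta=\sum_lc_l\Delta(z_l)$. By polarization,
$$|\Delta|^2/h_n^2\to\sigma^2:=\operatorname{Var}\Big(\sum_lc_lZ(z_l)\Big).$$
We claim that the empirical law of $\sqrt n\,\Delta_S/h_n$ converges to $N(0,\sigma^2)$ in probability. This is clear if $\sigma=0$.

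If $\sigma>0$, note that $\mathbf X\Delta=\sum_lc_lz_l$ is deterministic. So Proposition B.4 applies to $v=\tau\sqrt n\,\Delta$, with $b^2=O_P(\Lambda^2/n)$. Since $\mathcal D_0\le\mathcal D$ is a seminorm, (7) gives $\mathcal D_0(v)=O_P(\Lambda^2/n)$. As $\Lambda^2/n=m(\Lambda h_n)^3$, we have $r\sim\sigma\Lambda h_n$ and $\mathcal D_0(v)=O_P(r^3)$. Part (b) proves the claim.

In our sign convention, this empirical law is the conditional law of $\sum_lc_lZ_n(z_l)$ given the data. The Cramér–Wold device completes the proof. ∎
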